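# How Robust Is the Fréchet Moment Closure? Elimination Thresholds for Epidemics with Dependent Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet moment closure of Watkins, Nowzari and Pappas bounds the stochastic Susceptible-Exposed-Infected-Vigilant (SEIV) process without using the independence of its Poisson clocks. In this paper, we ask where the elimination threshold lies once independence is dropped: each node keeps its transition rates, but transitions at different nodes may coincide. We construct a reproduction number $R_*$, the spectral radius of an explicit matrix, such that $R_*<1$ forces exponential elimination on every network under every such dependence. It never exceeds the number that governs the Fréchet closure. It is sharp on undirected networks with common node rates, suitably bounded parameters and sufficiently small neighborhood overlap. There, if $R_*$ exceeds one by a fixed margin, some dependence keeps a suitably seeded epidemic alive forever, although the network is finite. For the SIS process with symmetric contact rates and a common recovery rate, we show on every graph that the classical spectral threshold is exact in this sense up to a universal factor, whose best value lies between 2 and 288. As an application, we bound from below the number of quarantine beds needed on the SEIV networks above.

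## I. Introduction

Most guarantees for epidemics on networks are spectral. The Susceptible-Infected-Susceptible (SIS) process dies out quickly when the spectral radius of its infection rates is below its recovery rate [2]. For the SEIV process, the mean-field threshold also discounts transmission by the fraction of time that a healthy node is susceptible [3], [4]. The rigorous extinction conditions in [5], [6] for stochastic models with vaccination do not contain this factor.

Watkins, Nowzari and Pappas [1] control the stochastic SEIV process by closing its first-moment equations with the Fréchet inequalities, which bound a joint probability under unknown dependence. Their model has independent Poisson clocks, but neither ingredient of their closure needs independence. The closure therefore guards against a much larger class of processes than the one it was built for. This suggests a question: *what is the worst process in that class, and does the closure locate its threshold?*

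Dependent transitions have been studied from other directions. Bretó [8] shows that common environmental noise produces simultaneous transitions. Miller [9] bounds the size and probability of network outbreaks at a fixed mean transmissibility. Chen et al. [10] compute the smallest expected spread of a one-shot cascade over all joint laws with given edge probabilities. The closest work we know is that of Papageorgiou [11], who bounds the peak of a well-mixed SIR diffusion over adaptive rules for the dependence of infections within a gathering. These works do not give elimination thresholds for recurrent network epidemics. Our constructions are related in spirit to shy and avoidance couplings [12], [13], which keep two Markov processes apart forever.

*The main contribution of this paper* is a worst-case threshold over all dependence structures that preserve the individual rates. It has three parts.

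1. An explicit number $R_*$ certifies exponential elimination of SEIV on every network under every dependence (Theorem 1). It improves on the Fréchet closure by an explicit amount (Proposition 2).
2. On undirected networks with common node rates, bounded parameters and small overlap (Definition 2), the threshold $R_*=1$ is sharp. A fixed margin above it, some dependence makes elimination impossible from suitable initial states (Theorem 2).
3. For SIS with symmetric contact rates and a common recovery rate, the spectral threshold is sharp up to a universal factor on all graphs, and exactly sharp on regular graphs (Theorem 3). Thus certificates that use independence, such as [7], can gain at most a constant factor in the threshold without losing robustness to dependence.

**Organization of Remainder.** Section II states the model and the problem. Section III constructs $R_*$, and Section IV gives the two converses. Section V treats quarantine, and Section VI lists open questions. Longer proofs are in the Appendix.

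**Notation and Terminology.** We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $x^+=x\vee0$, and $\rho(\cdot)$ for the spectral radius. The vector $e_i$ is the $i$th unit vector, and $1_A$ is the indicator vector of a set $A$. Vector inequalities are entrywise.

## II. Model and Problem Statement

### A. SEIV with Dependent Transitions

Each of $n$ nodes has a state $X_i\in\{S,E,I,V\}$, and $X_i^C$ is the indicator that $X_i=C$. A node is *sick* in $E$ or $I$, and *healthy* otherwise. As in [1], node $i$ has the transition rates

$$S\xrightarrow{\lambda_i}E\xrightarrow{\delta_i}I\xrightarrow{\eta_i}V\xrightarrow{\alpha_i}S,\qquad S\xrightarrow{\xi_i}V,\qquad \lambda_i=\sum_j(\beta_{ij}X_j^E+\gamma_{ij}X_j^I). \tag{1}$$

Here $\alpha_i,\delta_i,\eta_i>0$ and $\xi_i,\beta_{ij},\gamma_{ij}\ge0$. Put $b_{ij}=\beta_{ij}+\gamma_{ij}$, with $b_{ii}=0$. There is an edge from $j$ to $i$ when $b_{ij}>0$. Let $\ell(X)$ be the number of sick nodes, and let $\tau=\inf\{t:\ell(X(t))=0\}$ be the elimination time.

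**Definition 1 (Coupling).** A *coupling* is an adapted càdlàg process $X$ on a filtered probability space, with a deterministic initial state, in which every node makes only the transitions in (1) and the process counting each transition has the intensity given in (1).

Thus each node's hazards, given the entire past, are those of the usual model. The only freedom is that different nodes may move at the same instant, in a way that can depend on the past. The usual process, which we call *independent*, is the coupling in which this never happens. It has $\tau<\infty$ almost surely for all parameter values.

The *drift* of $f(X(t))$ is the density of its compensator. It exists because every jump of $X$ is a jump of one of finitely many counting processes with bounded intensities.

### B. The Threshold of the Fréchet Closure

The refined closure of [1] is a system of differential equations for upper and lower bounds on the marginals, started at $X(0)$. Its upper bounds satisfy $\mathbb E X_i^C\le\bar x_i^C\le1$ for the independent process [1, Theorem 2]. The equations for the sick compartments are

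$$\begin{aligned}
\dot{\bar x}_i^E&=\sum_j\Big[\beta_{ij}\min\{1-\bar x_i^E,\bar x_i^S,\bar x_j^E\}+\gamma_{ij}\min\{1-\bar x_i^E,\bar x_i^S,\bar x_j^I\}\Big]-\delta_i\bar x_i^E,\\
\dot{\bar x}_i^I&=\delta_i\min\{1-\bar x_i^I,\bar x_i^E\}-\eta_i\bar x_i^I .
\end{aligned}\tag{2}$$

Define $F_{ij}=\beta_{ij}/\delta_j+\gamma_{ij}/\eta_j$ and $R_F=\rho(F)$.

**Proposition 1 (Threshold of the Closure).** *Suppose that $n\ge2$, the network is strongly connected, $\gamma_{ij}>0$ on every edge, and $\ell(X(0))\ge1$. Then $(\bar x^E,\bar x^I)\to0$ if and only if $R_F<1$.*

**Proof:** See Appendix A. □

The number $R_F$ does not involve $\alpha_i$ or $\xi_i$, so the closure gives no long-run credit for vigilance.

### C. Problem Statement

We seek a condition under which every coupling is eliminated quickly. We also want to know whether, when the condition fails, some coupling is never eliminated.

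There are two difficulties. First, the Fréchet inequalities allow any joint law at each instant, while a coupling can only create correlations at the finite rates in (1). Second, survival forever on a finite network requires more than a positive drift. The coupling must rule out every sequence of transitions that leads to elimination, while recoveries continue at their full rates.

## III. A Robust Reproduction Number for SEIV

### A. The Worst Coupling of One Edge

The simultaneous occurrences of two transitions are occurrences of each of them. Their intensity therefore lies between zero and the smaller of the two rates. We use this bound on intensities in place of the Fréchet bound on probabilities. Maximizing transmission along one edge then becomes a small optimal coupling problem, in the spirit of [14], whose dynamic programming equations we can solve explicitly.

Fix a real number $r<r_0=\min_j(\delta_j\wedge\eta_j)$. For a source $j$ and a target $i$, abbreviate

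$$(\alpha,\xi,\delta,\eta,\beta,\gamma)=(\alpha_i,\xi_i,\delta_j,\eta_j,\beta_{ij},\gamma_{ij}),$$

and define

$$\begin{aligned}
g^I&=\frac{\gamma}{\alpha+(\xi\vee\eta)-r},& h^I&=\frac{\alpha g^I}{\eta-r},\\
g^E&=\frac{\beta+\mu g^I}{\alpha+\xi+\mu-r},& h^E&=\frac{\delta h^I+\alpha g^E+(\alpha\wedge\delta)(g^I-g^E)^+}{\delta-r}.
\end{aligned}\tag{3}$$

Here $\mu=(\delta-\xi)^+$ if $\beta\ge(\alpha+\xi-r)g^I$, and $\mu=(\delta-\alpha)^+$ otherwise. All denominators are positive. The four quantities are nonnegative and homogeneous of degree one in $(\beta,\gamma)$. They are continuous in all parameters, since $g^E=g^I$ where $\mu$ switches.

Set $g^C=h^C=0$ for $C\in\{S,V\}$, and define

$$u_{ij}(X_j,X_i)=h^{X_j}+g^{X_j}X_i^S,\qquad G_{ij}(r)=u_{ij}(E,S),\qquad R_*=\rho(G(0)). \tag{4}$$

At $r=0$, one can read $u_{ij}$ as a budget for the transmissions from $j$ to $i$ during the rest of $j$'s current illness.

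**Lemma 1 (Drift Along an Edge).** *Under every coupling, the drift of $u_{ij}(X_j,X_i)$ is at most*

$$-r\,u_{ij}(X_j,X_i)-X_i^S(\beta_{ij}X_j^E+\gamma_{ij}X_j^I)+G_{ij}(r)\,\lambda_jX_j^S. \tag{5}$$

**Proof:** See Appendix B. □

### B. Elimination Below the Threshold

**Theorem 1 (Elimination Under Every Coupling).** *Suppose $R_*<1$. Choose $r\in(0,r_0)$ with $\rho(G(r))<1$, which is possible by continuity. Put $z_j=\delta_j/(\delta_j-r)$, let $w^\top=z^\top\sum_{k\ge0}G(r)^k$, and define*

$$\Psi(X)=\sum_j(z_jX_j^E+X_j^I)+\sum_{i,j}w_i\,u_{ij}(X_j,X_i).$$

*Then every coupling with $\ell(X(0))\ge1$ satisfies*

$$\mathbb E\,\ell(X(t))\le\Psi(X(0))e^{-rt},\qquad \mathbb E\,\tau\le\frac{1+\log\Psi(X(0))}{r}. \tag{6}$$

**Proof:** The drift of $z_jX_j^E+X_j^I$ is at most $-r(z_jX_j^E+X_j^I)+z_j\lambda_jX_j^S$. By Lemma 1, the drift of $\Psi$ is therefore at most

$$-r\Psi+\sum_j\lambda_jX_j^S\Big(z_j-w_j+\sum_iw_iG_{ij}(r)\Big)=-r\Psi .$$

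Since $\ell\le\Psi$, the first bound follows. The disease-free set is absorbing, so $\Pr(\tau>t)\le1\wedge\Psi(X(0))e^{-rt}$. Integrating over $t$ gives the second bound. □

### C. Comparison with the Fréchet Closure

**Proposition 2 (Slack in the Closure).** *At $r=0$,*

$$F_{ij}-G_{ij}(0)=\frac{(\xi-\eta)^+g^I}{\eta}+\frac{(\xi-\delta)^+g^E+(\xi\wedge\delta)(g^E\wedge g^I)}{\delta}. \tag{7}$$

*Hence $R_*\le R_F$. If the network is strongly connected and $\gamma_{ij}>0$ on every edge, then $R_*=R_F$ exactly when every edge satisfies one of the following:*

- *$\xi_i=0$;*
- *$\beta_{ij}=0$, $\xi_i\le\eta_j$ and $\alpha_i\ge\delta_j$.*

**Proof:** See Appendix B. □

The mean-field number $R_{\rm MF}$ is obtained by multiplying $F_{ij}$ by $\alpha_i/(\alpha_i+\xi_i)$ [3], [4]. The three numbers are easiest to compare for common node rates and a vanishing latent period, $\delta\to\infty$. The table gives their ratios to $R_F$ in that limit, and for the rates used in the experiments of [1], namely $\alpha=0.1$, $\xi=2$, $\delta=1.25$, $\eta=3.5$ and $\beta_{ij}=\gamma_{ij}$.

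| Number | Ratio to $R_F$ as $\delta\to\infty$ | Ratio to $R_F$ for the rates of [1] |
|---|---|---|
| $R_F$ | $1$ | $1$ |
| $R_*$ | $1\wedge\frac{\alpha+\eta}{\alpha+\xi}$ | $0.481$ |
| $R_{\rm MF}$ | $\frac{\alpha}{\alpha+\xi}$ | $1/21$ |

In this limit, vigilance earns robust credit only when it is adopted faster than infected nodes recover. Otherwise a coupling can postpone each adoption to the moment at which the infectious neighbor recovers.

## IV. Persistence Above the Threshold

### A. Sharpness of $R_*$ for SEIV

**Definition 2 (Bounded Networks and Overlap).** Let $\Theta\ge1$. A network is *$\Theta$-bounded* if:

- all nodes share the same rates $\alpha,\delta,\eta\in[1/\Theta,\Theta]$ and $\xi\in[0,\Theta]$;
- the matrices $(\beta_{ij})$ and $(\gamma_{ij})$ are symmetric, with $\beta_{ij}\le\Theta\gamma_{ij}$;
- $\sum_ib_{ij}\le\Theta$ for every $j$.

Let $\mathcal N[k]$ consist of $k$ and its neighbors. The *overlap* of the network is

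$$\kappa=\max_{j\ne k}\sum_{i\in\mathcal N[k]}b_{ij}.$$

For example, take a graph of maximum degree $d$ with edge rates $\beta/d$ and $\gamma/d$. If any two nodes have at most $q$ common neighbors, then $\kappa\le(q+1)(\beta+\gamma)/d$. The graph need not be regular.

**Theorem 2 (Persistence of SEIV).** *For each $\Theta\ge1$ there are constants $\kappa_0,M_0>0$ with the following property. Every $\Theta$-bounded network with $R_*\ge1+1/\Theta$ and $\kappa\le\kappa_0$ has a set $U$ of at least $M_0$ nodes and a Markov coupling such that*

$$\Pr(\tau=\infty)=1$$

*from every initial state with at least $M_0$ sick nodes in $U$.*

**Proof:** See Appendix D. □

The coupling uses the worst dependence on each edge. It also returns vigilant nodes to $S$ at the instant a neighbor becomes exposed. Finally, it bundles transitions so that a weighted sum of the $u_{ij}$ can never fall below a fixed level.

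If instead a $\Theta$-bounded network has $R_*\le1-1/\Theta$, then every coupling has $\mathbb E\tau=O(\log n)$, with a constant depending only on $\Theta$. Indeed, continuity and homogeneity in (3) give an $r=r(\Theta)>0$ with $\rho(G(r))\le1-1/(2\Theta)$. Symmetry then gives $\|w\|_2=O(\sqrt n)$ and $\Psi=O(n)$ in Theorem 1. As $\kappa\to0$, the worst-case elimination time therefore jumps from at most logarithmic to infinite at $R_*=1$.

For instance, take the node rates of [1], with $\beta_{ij}=\gamma_{ij}$ constant on the edges of a hypercube of sufficiently high dimension. The disease can then persist forever at $R_{\rm MF}=0.1$, since $R_*>1.01$.

**Remark 1 (The Overlap Condition Is Needed).** Take the complete graph with edge rates $\beta/(n-1)$ and $\gamma/(n-1)$, where $\gamma,\xi>0$ and $\beta>\xi+\delta$. For small $\alpha$ we have $R_*\ge\beta/(\alpha+\xi+\delta)>1$.

Suppose a coupling has $\tau=\infty$ almost surely. Then $W=\sum_j(2X_j^E+X_j^I)\ge1$ at all times. By concavity, the drift of $\log W$ is at most

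$$4(\beta+\gamma)\,\frac1n\sum_iX_i^S-\min\{\delta/2,\eta\}.$$

The moment equations give $\limsup_t\mathbb EX_i^S\le\alpha/(\alpha+\xi)$. For small $\alpha$, uniformly in $n$, it follows that $\mathbb E\log W\to-\infty$, a contradiction.

### B. SIS on Arbitrary Undirected Graphs

For the SIS process, all conditions on the graph can be removed at the cost of a constant factor. Here node $i$ moves from $S$ to $I$ at rate $\sum_j\gamma_{ij}X_j^I$, and back at a common rate $\eta$. Couplings are defined as in Definition 1. Put $K=(\gamma_{ij}/\eta)$.

**Theorem 3 (The Spectral Threshold Is Sharp up to a Constant).** *Let $K$ be any symmetric nonnegative matrix with zero diagonal.*

1. *If $\rho(K)<1$, every coupling has $\mathbb E\tau\le(1+\log n)/(\eta(1-\rho(K)))$.*
2. *If $\rho(K)>288$, there is a node $x$ such that, from every state in which $x$ is infected, some coupling has $\tau=\infty$ almost surely.*
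3. *If all column sums of $K$ are equal, the conclusion of part 2 holds for every $x$ as soon as $\rho(K)\ge1$.*
4. *The constant 288 cannot be replaced by any number smaller than 2.*

**Proof:** See Appendix E. □

Part 1 is the argument of [2], which does not use independence. Part 2 is the substantial statement. The weights may range over arbitrarily many scales, and the constant depends on neither $n$ nor the degrees.

The proof takes the first power $T$ at which an entry of a rescaled matrix exceeds a prescribed bound. It then passes the infection with certainty between the two nodes that index this entry, in $T$ generations. Minimality of $T$ controls the collisions between infection paths along the way. The variance estimate resembles the second-moment method for oriented percolation [15], but we condition at each step so that failure is impossible.

## V. Application: A Lower Bound on Quarantine Capacity

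In the quarantine model of [1], a controller chooses a set $Q$ of nodes at each sampling time. The rates $\beta_{ij}$ and $\gamma_{ij}$ are then zero for $j\in Q$ until the next sampling time. The controller *uses $N$ beds* if $|Q|\le N$ always.

When $R_*<1$, Theorem 1 shows that no beds are needed for fast elimination, whatever the dependence. Above the threshold, a small capacity cannot guarantee even eventual elimination.

**Theorem 4 (Beds Needed for Robust Elimination).** *The constants of Theorem 2 can be chosen so that the following holds. Consider a $\Theta$-bounded network with $R_*\ge1+1/\Theta$, and an integer $N\ge0$ with $(N+1)\kappa\le\kappa_0$. There are a set $U$ of at least $M_0(N+1)$ nodes and, for each $Q$ with $|Q|\le N$, a Markov coupling of the corresponding rates, with this property: if at least $M_0(N+1)$ nodes of $U$ are sick initially, then $\tau=\infty$ almost surely under every controller that uses $N$ beds.*

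**Proof:** See Appendix D. □

In the example following Definition 2, with $q$ bounded, the capacity needed thus jumps from zero to at least a constant times $d$ across the threshold.

## VI. Summary and Future Work

We have studied the worst-case elimination threshold of an epidemic whose individual transition rates are known but whose dependence structure is not. The number $R_*$ gives a valid certificate on every SEIV network, and it is sharp on $\Theta$-bounded networks of small overlap. On connected networks of this kind, the Fréchet closure has the right threshold only in the two regimes of Proposition 2. For symmetric SIS processes with a common recovery rate, the spectral threshold is right up to a universal factor on every graph.

Three questions remain open. We have not optimized the constant 288, and we know no example that requires more than 2. We do not know the exact SEIV threshold on networks of large overlap. Finally, our persistent couplings react to the state of the whole network, and it would be useful to know how the threshold moves when only nearby nodes may change state together.

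## Appendix

### A. Proof of Proposition 1

Consider the cooperative linear system

$$\dot y_i^E=\lambda_i(y)-\delta_iy_i^E,\qquad \dot y_i^I=\delta_iy_i^E-\eta_iy_i^I .$$

Let $v>0$ be a left Perron vector of $F$, and put $W(y)=\sum_{i,j}v_i(F_{ij}y_j^E+\gamma_{ij}y_j^I/\eta_j)$. Then

$$\dot W=(R_F-1)\sum_iv_i\lambda_i(y).$$

If $R_F<1$, each $\lambda_i(y)$ is integrable in time along nonnegative solutions, so $y\to0$. By (2), $(\bar x^E,\bar x^I)$ is a subsolution of the linear system, so it also tends to zero.

Now let $R_F\ge1$, and suppose $(\bar x^E,\bar x^I)\to0$. For the independent process,

$$\bar x_i^S\ge\mathbb EX_i^S\to\frac{\alpha_i}{\alpha_i+\xi_i}>0 .$$

Hence every minimum in (2) is eventually attained by its last argument, and (2) becomes the linear system. From then on $W(\bar x)$ is nondecreasing. It is also positive, because $\mathbb E\ell(X(t))>0$ at all finite times. This is a contradiction. □

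### B. Proofs of Lemma 1 and Proposition 2

For $C=E$ put $(C',\nu,b^C)=(I,\delta,\beta)$. For $C=I$ put $(C',\nu,b^C)=(V,\eta,\gamma)$. Writing $u=u_{ij}$, we claim that

$$\nu(h^{C'}-h^C)+\alpha g^C+(\nu\wedge\alpha)(g^{C'}-g^C)^+=-rh^C, \tag{8}$$

$$\nu\big(u(C',S)-u(C,S)\big)-\xi g^C+(\nu\wedge\xi)(g^C-g^{C'})^+=-r\,u(C,S)-b^C. \tag{9}$$

Identity (8) is the definition of $h^C$. Subtracting it from (9) leaves

$$b^C=(\alpha+\xi-r)g^C+(\nu-\xi)^+(g^C-g^{C'})^+-(\nu-\alpha)^+(g^{C'}-g^C)^+ .$$

This holds by the definition of $g^C$. For $C=E$, note that $g^E-g^I$ has the sign of $\beta-(\alpha+\xi-r)g^I$.

We now check (5). If $X_j=V$, the drift is zero. If $X_j=S$, it is at most $\lambda_jG_{ij}(r)$. For $X_j=C\in\{E,I\}$ there are three cases.

*The target is vigilant.* Let $\theta\le\nu\wedge\alpha$ be the intensity with which both nodes move together. The drift is

$$\nu(h^{C'}-h^C)+\alpha g^C+\theta(g^{C'}-g^C),$$

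which is at most the left side of (8).

*The target is sick.* The drift is $\nu(h^{C'}-h^C)$, which is also at most the left side of (8).

*The target is susceptible.* Let $\theta\le\nu\wedge\xi$ and $\theta'\le\lambda_i$ be the intensities with which the move of $j$ coincides with $i$ entering $V$ and $E$, respectively. The drift is

$$\nu\big(u(C',S)-u(C,S)\big)-(\xi+\lambda_i)g^C+(\theta+\theta')(g^C-g^{C'}).$$

The terms in $\lambda_i$ and $\theta'$ have a nonpositive sum, so the drift is at most the left side of (9). This proves Lemma 1.

For Proposition 2, set $r=0$, divide (9) by $\nu$, and add the cases $C=E$ and $C=I$. This gives (7). If $\gamma>0$, then $g^I>0$, so (7) vanishes exactly when $\xi=0$, or when $\xi\le\eta$ and $g^E=0$. By (3), $g^E=0$ exactly when $\beta=0$ and $\alpha\ge\delta$. Finally, decreasing any entry of an irreducible nonnegative matrix strictly decreases its spectral radius. □

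### C. Two Auxiliary Lemmas

The first lemma replaces a Perron vector by a vector whose nonzero entries are comparable. It begins with a level-set decomposition of the kind used in [16].

**Lemma 2 (Comparable Weights).** *Let $G$ be symmetric and nonnegative with row sums at most $\Delta$. Suppose $\rho(G)\ge R+\varepsilon$, where $R,\varepsilon>0$. Then there is a nonzero $w\ge0$ with $Gw\ge Rw$ whose nonzero entries lie between 1 and a constant depending only on $\Delta$ and $\varepsilon$.*

**Proof:** Let $v\ge0$ be a unit Perron vector, and put $\chi=4\Delta/\varepsilon$. For $t>0$, let $x_i(t)=v_i/t$ if $e^{-\chi}\le v_i/t\le1$, and $x_i(t)=0$ otherwise. For $v_i,v_j>0$,

$$\int_0^\infty x_i(t)x_j(t)\,t\,dt=v_iv_j\big(\chi-|\log(v_i/v_j)|\big)^+\ge\chi v_iv_j-v_i^2-v_j^2 .$$

Thus $\int\|x\|_2^2\,t\,dt=\chi$ and $\int x^\top Gx\,t\,dt\ge\chi\rho(G)-2\Delta$. Some nonzero $x=x(t)$ therefore satisfies $x^\top Gx\ge(R+\varepsilon/2)\|x\|_2^2$.

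Put $\theta=\varepsilon e^{-\chi}/8$. Since $\|x\|_2^2\ge e^{-\chi}\sum_ix_i$, the function

$$f(y)=y^\top Gy-R\|y\|_2^2-2\theta\sum_iy_i$$

is positive at $x$. A maximizer $y$ of $f$ on $[0,1]^n$ is therefore nonzero. Whenever $y_j>0$ we have $\partial_jf(y)\ge0$, that is, $(Gy)_j\ge Ry_j+\theta$.

Set to zero all entries of $y$ below $\theta/(2\Delta)$. This lowers each $(Gy)_j$ by at most $\theta/2$. The resulting vector $y'$ is thus nonzero and satisfies $Gy'\ge Ry'$. Take $w=2\Delta y'/\theta$. □

The second lemma is known in the theory of risk aggregation (see [17]). We include its short proof.

**Lemma 3 (Nearly Constant Sums).** *Finitely many finite-valued random variables with values in $[0,\Delta]$ can be coupled so that their sum is always within $\Delta$ of its mean.*

**Proof:** Suppose a partial sum has a range of diameter at most $\Delta$. Realize it as a nondecreasing function of a uniform variable, drawing its summands from their conditional law. Realize the next variable as a nonincreasing function of the same uniform variable. Any increment of the new sum is a difference of two numbers in $[0,\Delta]$, so its range again has diameter at most $\Delta$. The mean lies in the convex hull of the range. □

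### D. Proofs of Theorems 2 and 4

Theorem 2 is the case $N=0$ of Theorem 4. All constants below depend only on $\Theta$. Put $\varepsilon=1/(4\Theta)$.

*Step 1: the potential.* On an edge, $G_{ij}(r)/b_{ij}$ is a continuous function of $r$, the node rates and $\beta_{ij}/b_{ij}$. By compactness there is a constant $s\in(0,1]$ with $|G_{ij}(-s)-G_{ij}(0)|\le\varepsilon b_{ij}/\Theta$. From now on, $u_{ij}$ and $G$ are evaluated at $r=-s$, using the rates without quarantine. The matrix $G$ is symmetric, and $\rho(G)\ge1+3\varepsilon$.

By (3) and $\beta_{ij}\le\Theta\gamma_{ij}$, the ratio $u_{ij}/b_{ij}$ lies between two positive constants whenever $j$ is sick. Lemma 2 gives a vector $w$ with $Gw\ge(1+2\varepsilon)w$. Let $U$ be its support, and define

$$\phi_j(X)=\sum_{i\in U}w_iu_{ij}(X_j,X_i),\qquad\Phi(X)=\sum_{j\in U}\phi_j(X).$$

There is a constant $\Gamma\ge1$ such that, in every state,

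$$w_i\le\Gamma,\qquad w_iu_{ij}\le\Gamma b_{ij},\qquad 1/\Gamma\le\phi_j\le\Gamma\ \text{ for sick }j\in U. \tag{10}$$

The lower bound holds because $u_{ij}$ is comparable to $G_{ij}$, and $\sum_iw_iG_{ij}\ge w_j\ge1$.

Put $\Lambda=3\Theta$ and $\sigma=s/\Lambda$, and choose

$$M_0=1+\frac{10\Gamma^2}{\sigma},\qquad \kappa_0=\frac{\sigma}{4\Gamma^2M_0},\qquad M=M_0(N+1),\qquad m=\frac{10\Gamma(N+1)}{\sigma}.$$

Then $M\ge\Gamma m+1$, and the hypothesis on $\kappa$ gives

$$\Gamma^2M\kappa\le\sigma/4\le\varepsilon\le\alpha\wedge1. \tag{11}$$

Every $b_{ij}$ is at most $\kappa$. Hence $1\le\sum_iw_iG_{ij}\le\Gamma\kappa|U|$ for $j\in U$, and so $|U|\ge M$.

For each $Q$ with $|Q|\le N$, we construct transition rates under which $\{\Phi\ge m\}$ is invariant. This suffices, since the set contains every state with at least $M$ sick nodes in $U$ and no disease-free state.

*Step 2: transitions made alone.* Fix a state $X$, and let $A$ be the set of sick nodes in $U$. If $\Phi(X)<m$ or $|A|\ge M$, use the independent rates. In the second case, any one transition leaves $\Phi\ge(M-1)/\Gamma\ge m$.

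Assume now that $\Phi(X)\ge m$ and $|A|<M$. Let $H$ be the set of healthy nodes of $U$ adjacent to $A$. For $j\in A$, let $P_j\subseteq H$ consist of the nodes whose only neighbor in $A$ is $j$. The definition of $\kappa$ gives

$$\begin{aligned}
\sum_{i\in U\setminus P_j}b_{ij}&\le M\kappa&&(j\in A),\\
\sum_{k\in A\cup H}b_{ki}&\le M\kappa&&(i\in H),\\
\sum_{i\in\mathcal N[k]}\sum_{j\in A}b_{ij}&\le M\kappa&&(k\notin A).
\end{aligned}\tag{12}$$

Nodes outside $U$ move alone, which does not change $\Phi$. Exposures of nodes in $U$ by sources outside $U$ also occur alone. By (10)–(12), such an exposure changes $\Phi$ by at least $1/\Gamma-\Gamma M\kappa\ge0$. It remains to realize the rates of the network induced on $U$. Below, exposure rates count only sources in $U$.

*Step 3: a common clock.* All remaining transitions of nodes in $A\cup H$ occur at the rings of one clock of rate $\Lambda$. We specify the law of the state $Y$ after a ring so that each such transition has probability equal to its rate divided by $\Lambda$.

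Let $j\in A\setminus Q$ be in compartment $C$, and let $i\in P_j$. Using the notation of Appendix B, prescribe the law of $(Y_j,Y_i)$ as follows. The move of $j$ coincides with a switch of $i$ between $S$ and $V$ with probability $\theta/\Lambda$, where

$$\theta=\begin{cases}\nu\wedge\xi&\text{if }X_i=S\text{ and }g^C>g^{C'},\\ \nu\wedge\alpha&\text{if }X_i=V\text{ and }g^{C'}>g^C,\\ 0&\text{otherwise.}\end{cases}$$

It never coincides with the exposure of $i$. This defines a probability law, since the rates involved sum to at most $\Lambda$. Put

$$Z_{ij}=w_iu_{ij}(Y_j,Y_i)+(1+\varepsilon)w_iY_i^E .$$

By (8), (9) and $g^C\le\Gamma\kappa\le\varepsilon$,

$$\begin{aligned}
\mathbb EZ_{ij}&=(1+\sigma)w_iu_{ij}(X_j,X_i)+\frac{w_ib^CX_i^S}{\Lambda}(\varepsilon-g^C)\\
&\ge(1+\sigma)w_iu_{ij}(X_j,X_i).
\end{aligned}\tag{13}$$

We have $0\le Z_{ij}\le3\Gamma$. Node $j$ stays put with probability at least $2/3$, and exposures in $P_j$ occur only in that case. Given $Y_j$, the expected number of these exposures is thus at most $3\Theta/(2\Lambda)=1/2$. It follows that $\sum_{i\in P_j}\mathbb E[Z_{ij}\mid Y_j]\le2\Gamma$.

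Apply Lemma 3 conditionally on $Y_j$, drawing each $Y_i$ from its conditional law given $Y_j$ and $Z_{ij}$. This gives a joint law on the block $\{j\}\cup P_j$ that has the prescribed pair laws and satisfies

$$Z_j:=\sum_{i\in P_j}Z_{ij}\in[0,5\Gamma].$$

The blocks are disjoint. A second application of Lemma 3 couples them so that, with certainty,

$$\sum_{j\in A\setminus Q}Z_j\ge\sum_{j\in A\setminus Q}\mathbb EZ_j-5\Gamma. \tag{14}$$

The other nodes of $A\cup H$ move independently at the ring, with the required probabilities.

At the same ring, every vigilant node $k\in U\setminus(A\cup H)$ that has a newly exposed neighbor returns to $S$. By (12), this happens at a rate of at most $M\kappa\le\alpha$. The remainder of its rate $\alpha$ is realized by transitions made alone, as are all transitions $S\to V$ in $U\setminus(A\cup H)$. These lone transitions do not change $\Phi$. Every node now has exactly its prescribed rates.

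*Step 4: invariance.* If $i$ is exposed at a ring, all its neighbors in $U\setminus(A\cup H)$ are susceptible in $Y$. By (10)–(12),

$$\phi_i(Y)\ge\sum_kw_kG_{ki}-\Gamma M\kappa\ge(1+\varepsilon)w_i .$$

Hence $\Phi(Y)\ge\sum_{j\in A\setminus Q}Z_j$. Also, since $|A|\le\Gamma\Phi(X)$,

$$\sum_{j\in A\setminus Q}\sum_{i\in P_j}w_iu_{ij}(X_j,X_i)\ge\Phi(X)-\Gamma N-|A|\Gamma M\kappa\ge(1-\sigma/4)\Phi(X)-\Gamma N .$$

Combining this with (13), (14) and $\sigma\le1/3$ gives

$$\Phi(Y)\ge(1+\sigma/2)m-2\Gamma N-5\Gamma\ge m .$$

Thus no transition leaves $\{\Phi\ge m\}$. □

### E. Proof of Theorem 3

*Part 1.* Under every coupling, $\frac{d}{dt}\mathbb EX^I\le\eta(K-\mathrm{Id})\mathbb EX^I$. By symmetry, $\mathbb E\ell(X(t))\le ne^{-\eta(1-\rho(K))t}$. Integrate as in Theorem 1.

*Relays.* A *relay* is a Markov chain on finitely many labels $z$, each carrying a nonempty node set $A(z)$, whose next label $z'$ satisfies

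$$A(z')\cap A(z)=\emptyset,\qquad\Pr\big(i\in A(z')\mid z\big)\le(K1_{A(z)})_i\ \text{ for all }i. \tag{15}$$

A relay yields a coupling with $\tau=\infty$ from any state in which all nodes of some $A(z)$ are infected. The transitions are as follows.

- At rate $\eta$, replace $z$ by $z'$, heal the nodes of $A(z)$, and infect the healthy nodes of $A(z')$.
- Infected nodes outside $A(z)$ recover alone at rate $\eta$.
- A healthy node $i$ is infected alone at rate $\sum_j\gamma_{ij}X_j^I-\eta\Pr(i\in A(z')\mid z)$.

The nodes of the current set $A(z)$ are always infected, so the last rate is nonnegative by (15). Each node has its prescribed rates.

*Part 3.* Use the singletons as labels, and move from $\{j\}$ to $\{i\}$ with probability $K_{ij}/\rho(K)$.

*Part 2.* We construct a relay in four steps.

*Step 1: the endpoints.* Let $v$ be a unit Perron vector of $K$. A uniformly random bipartition of the nodes retains half of $v^\top Kv$ on average. Hence some bipartite part $K'$ of $K$ has $\rho(K')>144$. Put $L=K'/4$, so that $\rho(L)>36$.

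Define $q_0=s_0=1$ and, for $t\ge1$,

$$q_t=\sum_{k=0}^{t-1}s_kq_{t-1-k},\qquad s_t=\sum_{k=0}^{t-1}s_kq_{t-k}. \tag{16}$$

The partial sums $\hat q_t=\sum_{k\le t}q_k6^{-k}$ and $\hat s_t=\sum_{k\le t}s_k6^{-k}$ satisfy

$$\hat q_t\le1+\hat s_{t-1}\hat q_{t-1}/6,\qquad\hat s_t\le1+\hat s_{t-1}(\hat q_t-1).$$

By induction, $\hat q_t\le3/2$ and $\hat s_t\le2$. In particular $s_t\le2\cdot6^t$.

The largest entry of $L^t$ is at least $\rho(L)^t/n$. There is therefore a least $T\ge1$ for which some entry satisfies

$$\omega:=(L^T)_{yx}>s_T^2 .$$

For $0\le t<T$, all entries of $L^t$ are at most $s_t^2$. For $0\le t\le T$, define a seminorm by

$$\|a\|_t^2=\sum_i(L^{T-t})_{yi}\,a_i^2 .$$

Then $\|a\|_T=|a_y|$, and $\|L^te_x\|_t\le s_t\sqrt\omega$ for $t<T$.

*Step 2: one generation.* Let $t<T$, and let $a\ge0$ have support $A$. Select each node $i$ independently with probability $p_i=1\wedge2(L1_A)_i$. Put $a_i'=(La)_i/p_i$ if $i$ is selected, and $a_i'=0$ otherwise.

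The error $\zeta=a'-La$ has independent centered coordinates. If $p_i\in\{0,1\}$, then $\zeta_i=0$. Otherwise, by the Cauchy–Schwarz inequality,

$$\mathbb E\zeta_i^2\le\frac{(La)_i^2}{2(L1_A)_i}\le\frac12\sum_jL_{ij}a_j^2 .$$

For $0\le k\le T-t-1$, the bound on the entries of $L^k$ now gives

$$\mathbb E\|L^k\zeta\|_{t+1+k}^2=\sum_{l,i}(L^{T-t-1-k})_{yl}\,\big((L^k)_{li}\big)^2\,\mathbb E\zeta_i^2\le\frac{s_k^2}{2}\|a\|_t^2 . \tag{17}$$

Put

$$W=\sum_{k=0}^{T-t-1}q_{T-t-1-k}\|L^k\zeta\|_{t+1+k}.$$

By Minkowski's inequality, (16) and (17), we have $\mathbb EW^2\le\frac12q_{T-t}^2\|a\|_t^2$. The event

$$W\le q_{T-t}\|a\|_t \tag{18}$$

therefore has probability at least $1/2$. We draw $a'$ conditionally on this event. Each node $i$ is then selected with probability at most $2p_i\le(K1_A)_i$.

*Step 3: certain arrival.* Start from $a=e_x$ at $t=0$, and apply Step 2 for $t=0,\dots,T-1$. Define

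$$D_t(a)=\sum_{k=0}^{T-t}q_{T-t-k}\,\big\|L^k(a-L^te_x)\big\|_{t+k}.$$

Initially $D_0(e_x)=0$. The triangle inequality and (18) give

$$\begin{aligned}
D_{t+1}(a')&\le D_t(a)-q_{T-t}\|a-L^te_x\|_t+W\\
&\le D_t(a)+q_{T-t}\|L^te_x\|_t\\
&\le D_t(a)+q_{T-t}s_t\sqrt\omega .
\end{aligned}$$

Summing over $t$ and using (16), the final vector satisfies

$$|a_y-\omega|=D_T(a)\le s_T\sqrt\omega<\omega .$$

Thus $a_y>0$ for every possible outcome. In particular, no intermediate vector is zero.

*Step 4: closing the loop.* Replace the final vector by $e_y$. Since $L$ is symmetric, the same construction leads from $y$ back to $x$. Take as labels the finitely many reachable triples consisting of a direction, a time $t<T$ and a vector $a$, and let $A(z)$ be the support of $a$. Successive supports lie on opposite sides of the bipartition, so they are disjoint. The probability bound in (15) was checked in Step 2. This is a relay, and part 2 follows.

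*Part 4.* Take the path on $1,\dots,n$, with $K_{ij}=\theta<1$ on its edges. Then $\rho(K)=2\theta\cos(\pi/(n+1))$, which can be arbitrarily close to 2.

Let $J$ be the smallest infected index, with $J=n+1$ if there is none. While $J\le n$, node $J$ recovers at rate $\eta$. The only node to its left that can be infected is $J-1$, at a rate of at most $\theta\eta$. Under every coupling, $J$ therefore increases at a rate of at least $(1-\theta)\eta$ and decreases at a rate of at most $\theta\eta$.

For $c>1$, the drift of $c^J$ before elimination is thus at least

$$\eta c^J\big[(1-\theta)(c-1)-\theta\big].$$

For large $c$ this is bounded below by a positive constant. Since $c^J$ is bounded, $\mathbb E\tau<\infty$. □
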